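\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\Equi}{{\mathcal S}{\mathcal E}}
\newcommand{\Exc}{{\mathscr E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\VEP}{{\rm VEP}}
\newcommand{\MPVEC}{{\rm MPVEC}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\dimH}{\dim_{\rm H}}
\newcommand{\ball}[2]{{\rm B}(#1;#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
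\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Wang}[2]{{\rm T}_{\rm r}(#1;#2)}
\newcommand{\Bder}[2]{{\rm D}_B#1(#2)}

\title[Generic sharpness of strong vector equilibria]
{Generic sharpness of strong vector equilibria and the dimension
of the exceptional perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Strong vector equilibrium, error bound, contingent cone,
hypomonotone bifunction, linear perturbation, Hausdorff dimension}
\subjclass[2020]{49J53, 90C31, 90C33, 28A78}

\begin{document}

\begin{abstract}
Uderzo approximated the contingent cone to the solution set of a strong
vector equilibrium problem from outside and, assuming a local error bound,
from inside. We ask how often, among the linear perturbations of a given
problem, the error bound holds and the cone is nontrivial. Consider a
bifunction from $\R^n\times\R^n$ to $\R^m$ that is of class $C^{1,\alpha}$
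and vanishes on the diagonal or, more generally, is hypomonotone of order
$1+\alpha$. The constraint set is an arbitrary closed set. If
$1/m<\alpha\le1$, then outside a set of perturbations of Hausdorff
codimension at least $m-1/\alpha$ every strong equilibrium is sharp, the
error bound holds, and the contingent cone and both its approximations are
trivial. The codimension and the threshold $1/m$ are optimal for all $n$ and
$m$. As an application, for continuous data on a compact set, the feasible
region of a program with such equilibrium constraints is finite and locally
constant on an open set of perturbations of full measure.
\end{abstract}

\maketitle

\section{Introduction}

Let $C\subset\R^m$ be a closed, convex, pointed cone other than $\{\nullv\}$,
let $K\subseteq\R^n$ be nonempty and closed, and let
$f:\R^n\times\R^n\to\R^m$. Each matrix $A\in\R^{m\times n}$, called a
\emph{tilt}, defines the bifunction $f_A(x,z)=f(x,z)-A(z-x)$ and the strong
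vector equilibrium problem
$$
  \hbox{find $x\in K$ such that } f_A(x,z)\in C,\quad\forall z\in K.
  \leqno(\VEP_A)
$$
We write $\Equi(A)$ for its solution set. Tilting leaves the diagonal values
of $f$ unchanged, and it preserves monotonicity, convexity in $z$ and
smoothness. When $f(x,z)=\varphi(z)-\varphi(x)$, it subtracts a linear term
from each component of the criterion $\varphi$.

The local geometry of the solution set of a single such problem was studied by
Uderzo in \cite{Uder23}, where the contingent cone to this set is enclosed
between two cones computed from the data. The inner estimate, and the
necessary optimality condition derived from it, assume a linear error bound
in terms of the residual
$$
  \nu_A(x)=\sup_{z\in K}\dist{f_A(x,z)}{C}.
$$
Sufficient conditions for this bound are given in \cite{Uder22}. It is natural
to ask how much these results cover: \emph{for how many tilts does the error
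bound hold, and for how many is there a nonzero tangent direction to be
approximated?}

The scalar case suggests that the error bound is a severe restriction. If
$C=[0,+\infty)$, $K=[-1,1]$ and $f(x,z)=z^2-x^2$, then $\nu_A(x)=(x-A/2)^2$
for $|A|<2$, so the bound fails on an open set of tilts. We show that the
opposite happens for vector problems. Our assumption is that $f(x,z)+f(z,x)$
lies within $O(\|x-z\|^{1+\alpha})$ of $-C$. It is met by all $C$-monotone
bifunctions and by all $C^{1,\alpha}$ bifunctions vanishing on the diagonal.
If $1/m<\alpha\le1$, then the tilts for which the error bound fails at some
solution, or some contingent cone is nontrivial, form a set of Hausdorff
dimension at most
$$
  mn-\Big(m-\frac1\alpha\Big).
$$
Each of the two degeneracies can occur on a set of exactly this dimension,
and for $\alpha\le1/m$ the error bound can fail on an open set. For convex
$K$, a nontrivial cone \emph{together with} the error bound and the strict
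differentiability used in \cite{Uder23} is rarer still: it occurs in
codimension at least $m$, and this too is optimal.

Genericity under tilts is a classical theme in scalar optimization, where the
typical conclusions are nondegeneracy and quadratic growth (see
\cite{DrIoLe16,DruLew11,SpiRoc79}). For equilibrium problems there are
uniqueness theorems in the sense of Baire category (see
\cite{PeYuXi12,Zasl08}) and stability theorems under strong pseudomonotonicity,
which are tied to sharp efficiency (see \cite{Bedn07}). The fragility of ideal
solutions in vector optimization is discussed in \cite{Uder21}. Closest to our
method are the results on singular sets of one monotone operator or one convex
function: the covering by Lipschitz hypersurfaces of \cite{Zaji78} (see also
\cite{AlbAmb99}) and the covering numbers of \cite{CaDeMe24}. In the monotone
case, these results and Fubini's theorem already suggest that our exceptional
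set is negligible. Finding its dimension requires an estimate for the joint
range of $m$ operators. Moreover, for $\alpha<1$ these operators cannot in
general be made monotone by adding a multiple of the identity. We know of no
earlier result on the size of the exceptional set or on the threshold $1/m$.

Section \ref{Sect:2} collects definitions and the consequences of sharpness.
Section \ref{Sect:3} proves the covering estimates. The main theorems and the
examples showing their optimality are in Section \ref{Sect:4}. Section
\ref{Sect:5} deals with programs constrained by strong vector equilibria.

As for notation, $\|\cdot\|$ is the Euclidean norm of a vector or a matrix,
$\ball{x}{r}$ is a closed ball, and $\Uball=\ball{\nullv}{1}$. Hausdorff
dimension is denoted by $\dimH$. Recall that if, for all small $\epsilon>0$, a
set can be covered by $O(\epsilon^{-s})$ balls of radius $\epsilon$, then its
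closure has Hausdorff dimension at most $s$ (see \cite{Falc03}). A mapping is
of class $C^{1,\alpha}$ if its derivative is $\alpha$-H\"older on bounded sets.
Throughout, $0<\alpha\le1$. The letter $c$ denotes positive constants, which
may change from line to line.

\section{Preliminaries}\label{Sect:2}

\subsection{Approximations of the solution set}

The contingent cone $\Tang{\bar x}{S}$ consists of the vectors $v$ such that
$\bar x+t_kv_k\in S$ for some $t_k\downarrow0$ and $v_k\to v$. Requiring
$v_k=v$ gives the radial cone $\Wang{\bar x}{S}$. A \emph{local error bound}
holds at $\bar x\in\Equi(A)$ if, for some $\kappa,r>0$,
\begin{equation}\label{eq:EB}
  \dist{x}{\Equi(A)}\le\kappa\,\nu_A(x),\quad\forall x\in K\cap\ball{\bar x}{r}.
\end{equation}
As in \cite{Uder23}, $f$ is \emph{strictly $B$-differentiable at $\bar x$,
uniformly on $K$}, if there are continuous, positively homogeneous mappings
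$\Bder{f}{\bar x,z}$ such that, for every $\epsilon>0$,
\begin{equation}\label{eq:strict}
 \sup_{z\in K}\|f(x,z)-f(x',z)-\Bder{f}{\bar x,z}(x-x')\|\le\epsilon\|x-x'\|
\end{equation}
for all $x,x'$ close enough to $\bar x$. The word ``strictly'' is dropped if
this is required only for $x'=\bar x$. Both properties pass from $f$ to $f_A$.
The inner and outer approximations of \cite{Uder23} are
\begin{align*}
 \mathcal I_A(\bar x)&=\Wang{\bar x}{K}\cap\bigcap_{z\in K}
       \Bder{f_A}{\bar x,z}^{-1}(C),\\
 \mathcal O_A(\bar x)&=\Tang{\bar x}{K}\cap\bigcap_{z\in K}
       \Bder{f_A}{\bar x,z}^{-1}\big(\Tang{f_A(\bar x,z)}{C}\big).
\end{align*}
It is shown there that $\mathcal I_A(\bar x)\subseteq\Tang{\bar x}{\Equi(A)}$
under uniform $B$-differentiability and \eqref{eq:EB}, and that
$\Tang{\bar x}{\Equi(A)}\subseteq\mathcal O_A(\bar x)$ under uniform strict
$B$-differentiability with equicontinuous derivatives. Our proofs do not use
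these inclusions.

\subsection{Hypomonotone bifunctions}

We call $f$ \emph{$(\alpha,\rho)$-hypomonotone} on a set $S$ if
\begin{equation}\label{eq:hypo}
  \dist{f(x,z)+f(z,x)}{-C}\le\rho\|x-z\|^{1+\alpha},\quad\forall x,z\in S.
\end{equation}
We call it \emph{$\alpha$-hypomonotone} on $K$ if \eqref{eq:hypo} holds on each
bounded $S\subseteq K$, with $\rho\ge0$ depending on $S$. The case $\rho=0$ is
$C$-monotonicity, and the case $\alpha=1$ corresponds to the usual
hypomonotonicity of operators (see \cite[Chapter 12]{RocWet98}). The sum in
\eqref{eq:hypo} is not affected by tilts.

\begin{example}\label{ex:hypo}
(i) For any $\varphi:\R^n\to\R^m$, the bifunction $\varphi(z)-\varphi(x)$ is
$C$-monotone.

(ii) If $F:\R^n\to\R^{m\times n}$ is $\alpha$-H\"older on bounded sets, then
$F(x)(z-x)$ is $\alpha$-hypomonotone.

(iii) If $f$ is of class $C^{1,\alpha}$ and $f(x,x)=\nullv$ on $K$, then $f$ is
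$\alpha$-hypomonotone on $K$. Indeed, let $\nabla_1f$ be the derivative in the
first variable and let $w_t=x+t(z-x)$. For $x,z\in K$,
$$
  f(x,z)+f(z,x)=\int_0^1[\nabla_1f(w_t,x)-\nabla_1f(w_t,z)](z-x)\,dt.
$$
Sums of bifunctions of these three kinds are again $\alpha$-hypomonotone.
\end{example}

\subsection{Sharp equilibria}

We say that $\bar x\in\Equi(A)$ is \emph{sharp} if there is $\sigma>0$ such that
$$
  \|f_A(\bar x,z)\|\ge\sigma\|z-\bar x\|
  \quad\hbox{for all $z\in K$ near $\bar x$}.
$$
For scalar minimization this is the familiar notion of a sharp minimum (see
\cite{BurFer93}). Since $C$ is closed and pointed, the number
$$
  \mu=\min\{\dist{-y}{C}:\ y\in C,\ \|y\|=1\}
$$
is positive.

\begin{lemma}\label{lem:reflect}
If $\bar x\in\Equi(A)$, $x\in K$ and \eqref{eq:hypo} holds on $\{x,\bar x\}$, then
$$
 \nu_A(x)\ge\dist{f_A(x,\bar x)}{C}\ge
 \mu\|f_A(\bar x,x)\|-\rho\|x-\bar x\|^{1+\alpha}.
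$$
\end{lemma}

\begin{proof}
Write $f_A(x,\bar x)+f_A(\bar x,x)=-y+w$, with $y\in C$ and
$\|w\|\le\rho\|x-\bar x\|^{1+\alpha}$. As $f_A(\bar x,x)\in C$ and
$C+y\subseteq C$,
\begin{align*}
 \mu\|f_A(\bar x,x)\|&\le\dist{-f_A(\bar x,x)}{C}
   =\dist{f_A(x,\bar x)+y-w}{C}\\
   &\le\dist{f_A(x,\bar x)}{C}+\|w\|.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{pro:sharp}
Let $f$ be $\alpha$-hypomonotone on $K$ and let $\bar x\in\Equi(A)$ be sharp. Then:
\begin{itemize}
\item[(i)] there is $r>0$ such that
$\Equi(A')\cap\ball{\bar x}{r}\subseteq\{\bar x\}$ for all $A'\in\ball{A}{r}$;
\item[(ii)] a local error bound holds at $\bar x$, and
$\Tang{\bar x}{\Equi(A)}=\{\nullv\}$;
\item[(iii)] if $f$ is $B$-differentiable at $\bar x$, uniformly on $K$, then
$\mathcal I_A(\bar x)=\mathcal O_A(\bar x)=\{\nullv\}$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $\|f_{A'}(x,\bar x)-f_A(x,\bar x)\|\le\|A'-A\|\,\|x-\bar x\|$. Hence
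Lemma \ref{lem:reflect} provides $r>0$ such that
\begin{equation}\label{eq:lower}
 \dist{f_{A'}(x,\bar x)}{C}\ge\frac{\mu\sigma}2\|x-\bar x\|,\quad
 \forall x\in K\cap\ball{\bar x}{r},\ \forall A'\in\ball{A}{r}.
\end{equation}
This gives (i) and (ii). Next, \eqref{eq:hypo} yields
$f_A(\bar x,\bar x)\in C\cap(-C)=\{\nullv\}$. Looking only at the index
$z=\bar x$, we see that any $v$ in $\mathcal I_A(\bar x)$ or in
$\mathcal O_A(\bar x)$ satisfies $v\in\Tang{\bar x}{K}$ and
$\Bder{f_A}{\bar x,\bar x}(v)\in C$. Apply \eqref{eq:lower} with $A'=A$ and
$x=\bar x+t_kv_k\in K$, where $t_k\downarrow0$ and $v_k\to v$. Dividing by
$t_k$ and passing to the limit gives $0\ge\mu\sigma\|v\|/2$.
\end{proof}

\section{Covering of hypomonotone graphs}\label{Sect:3}

Put $I^n=[0,1)^n$. For integers $k\ge0$ let
$$
  \delta_k=2^{-k},\qquad\epsilon_k=2^{-\lfloor\alpha k\rfloor},
  \qquad\hbox{so that}\quad\delta_k^\alpha\le\epsilon_k<2\delta_k^\alpha.
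$$
Let $\cQ_k$ and $\cP_k$ be the partitions of $I^n$ into half-open dyadic cubes
of side $\delta_k$ and $\epsilon_k$, respectively. A \emph{$k$-box} is a
product $Q\times P$ with $Q\in\cQ_k$ and $P\in\cP_k$. We shall study sets
$G\subseteq I^n\times I^n$ such that
\begin{equation}\label{eq:graph}
 \langle a-a',x-x'\rangle\ge-\rho\|x-x'\|^{1+\alpha},
 \quad\forall(x,a),(x',a')\in G.
\end{equation}
In this section, constants never depend on $k$ or on the sets being covered.
The first lemma is a discrete form of the cone argument commonly used for
singular sets (cf. \cite{Zaji78}).

\begin{lemma}\label{lem:cone}
Let $E\subseteq I^n$ and $\lambda\ge0$. Assume that for each $a\in E$ there is
a unit vector $u(a)$ with
$$
 \langle a'-a,u(a)\rangle\le\tfrac14\|a'-a\|+\lambda\epsilon_k,
 \quad\forall a'\in E.
$$
Then $E$ meets at most $c\,\epsilon_k^{1-n}$ cubes of $\cP_k$, where
$c=c(n,\lambda)$.
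\end{lemma}

\begin{proof}
After splitting $E$ into $c$ parts, we may assume that $\|u(a)-u\|\le1/4$ for
a fixed unit vector $u$. Using the hypothesis at both $a$ and $a'$, we get
$|\langle a'-a,u\rangle|\le\frac12\|a'-a\|+\lambda\epsilon_k$. If $\pi$ is the
orthogonal projection onto $u^\perp$, it follows that
$$
  \|a'-a\|\le2\|\pi(a'-a)\|+2\lambda\epsilon_k.
$$
Cover $\pi(E)$ by $c\,\epsilon_k^{1-n}$ sets of diameter at most $\epsilon_k$.
The part of $E$ above each of them meets at most $c$ cubes.
\end{proof}

For $G\subseteq I^n\times I^n$, let $B_k(G)$ be the number of $k$-boxes meeting
$G$, and let $N_k(G)$ be the number of cubes $Q\in\cQ_k$ such that $Q\times I^n$
meets $G$. The next lemma bounds the total volume of the images of any $N$
cubes by roughly $N^{1-\alpha}$. Its hypothesis is weaker than
\eqref{eq:graph}, so as to allow an induction on the dimension.

\begin{lemma}\label{lem:count}
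Let $0<\beta<\alpha$, and let $G\subseteq I^n\times I^n$ satisfy
\begin{equation}\label{eq:fuzzy}
 \langle a-a',x-x'\rangle\ge-\rho(\|x-x'\|+\delta_k)^{1+\alpha},
 \quad\forall(x,a),(x',a')\in G.
\end{equation}
Then $\epsilon_k^nB_k(G)\le c\,N_k(G)^{1-\beta}$, where $c=c(n,\alpha,\beta,\rho)$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $k$ and $\rho$ at once. If $n=0$, then
$B_k(G)=N_k(G)\in\{0,1\}$. So let $n\ge1$ and $N=N_k(G)\ge1$. For $j\le k$ we
have $N_j(G)\le N$, and \eqref{eq:fuzzy} holds with $\delta_j$ in place of
$\delta_k$. By the \emph{width} of a set we mean its diameter in the maximum
norm.

\emph{Step 1: a recursion over scales.}
For $0\le j\le k$ and $P\in\cP_j$, let
$$
  X(P)=\{x:\ (x,a)\in G\hbox{ for some }a\in P\}.
$$
Fix a cover of $X(P)$ by the least possible number $n_j(P)$ of subsets of
width at most $\delta_j$, and call them the \emph{pieces} of $P$. We note that
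\begin{equation}\label{eq:minimal}
 \hbox{at most $3^n$ pieces of $P$ meet a given $Q\in\cQ_j$.}
\end{equation}
Indeed, these pieces lie in a cube of side $3\delta_j$, so they could be
replaced by $3^n$ sets of width at most $\delta_j$.

Put $W_j=\epsilon_j^n\sum_{P\in\cP_j}n_j(P)$. Then $W_0=1$. Also
$\epsilon_k^nB_k(G)\le2^nW_k$, because a piece at level $k$ meets at most $2^n$
cubes of $\cQ_k$.

Call a piece at level $j<k$ \emph{long} if its width exceeds $\delta_j/2$. Let
$H_j$ be the number of long pieces of $P$, summed over $P\in\cP_j$. Cut each
long piece of $P$ into at most $2^n$ sets of width at most $\delta_{j+1}$, and
keep the other pieces. The resulting family covers $X(P')$ for each of the
$(\epsilon_j/\epsilon_{j+1})^n$ cubes $P'\in\cP_{j+1}$ contained in $P$. Thus
$$
  W_{j+1}\le W_j+2^n\epsilon_j^nH_j.
$$
Since $\sum_j\delta_j^{\alpha-\beta}<\infty$, it is enough to prove that
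\begin{equation}\label{eq:long}
  \epsilon_j^nH_j\le c\,\delta_j^{\alpha-\beta}N^{1-\beta}.
\end{equation}
From now on $j<k$ is fixed, $\delta=\delta_j$ and $\epsilon=\epsilon_j$.

\emph{Step 2: slicing the long pieces.}
For each long piece of each $P\in\cP_j$, choose points $x^\pm$ in the piece and
an index $l$ with $x_l^+-x_l^->\delta/2$. Choose also $a^\pm\in P$ with
$(x^\pm,a^\pm)\in G$, and an integer multiple $t$ of $\delta/4$ with
\begin{equation}\label{eq:margin}
  x_l^-+\delta/8\le t\le x_l^+-\delta/8.
\end{equation}
Let $y$ be the point of the segment $[x^-,x^+]$ with $y_l=t$, and put $b=a^-$.
Call $(l,t)$ the \emph{type} of the piece. There are at most $4n/\delta$ types.

Take two long pieces of the same type, and mark the data of the second by a
tilde. Let $w\in\{x^-,x^+\}$ and $\tilde w\in\{\tilde x^-,\tilde x^+\}$. Then
$\|w-\tilde w\|\le\|y-\tilde y\|+2\sqrt n\,\delta$. Moreover, $a^\pm$ and
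$\tilde a^\pm$ are within $\sqrt n\,\epsilon\le2\sqrt n\,\delta^\alpha$ of $b$
and $\tilde b$, respectively. Therefore \eqref{eq:fuzzy} gives
\begin{equation}\label{eq:segments}
 \langle b-\tilde b,w-\tilde w\rangle\ge-\rho'(\|y-\tilde y\|+\delta)^{1+\alpha},
 \qquad\rho'=(\rho+4\sqrt n)(1+2\sqrt n)^2.
\end{equation}
The left side is affine in $(w,\tilde w)$, so \eqref{eq:segments} holds for all
$w\in[x^-,x^+]$ and $\tilde w\in[\tilde x^-,\tilde x^+]$.

Let $\pi$ delete the $l$-th coordinate. Let
$G_{l,t}\subseteq I^{n-1}\times I^{n-1}$ consist of the pairs $(\pi y,\pi b)$
arising from long pieces of type $(l,t)$. Take $w=y$ and $\tilde w=\tilde y$ in
\eqref{eq:segments}. Since $y_l=\tilde y_l$, we find that $G_{l,t}$ satisfies
the hypothesis of the lemma at level $j$, with constant $\rho'$. By induction,
\begin{equation}\label{eq:induct}
  \epsilon^{n-1}B_j(G_{l,t})\le c\,N_j(G_{l,t})^{1-\beta}.
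\end{equation}

\emph{Step 3: a box in a slice comes from boundedly many pieces.}
Suppose that $(\pi y,\pi b)$ and $(\pi\tilde y,\pi\tilde b)$ lie in the same
$j$-box. Then $\|y-\tilde y\|\le\sqrt n\,\delta$ and
$\|\pi(b-\tilde b)\|\le\sqrt n\,\epsilon$. By \eqref{eq:margin}, one of the
points $w\in\{x^-,x^+\}$ satisfies
$$
  (b_l-\tilde b_l)(w_l-t)\le-|b_l-\tilde b_l|\,\delta/8.
$$
With this $w$ and with $\tilde w=\tilde y$, inequality \eqref{eq:segments} yields
$$
  |b_l-\tilde b_l|\,\delta/8\le c\,\delta^{1+\alpha}+2n\,\epsilon\delta.
$$
Hence $\|b-\tilde b\|\le c\,\epsilon$. The pieces of type $(l,t)$ giving rise
to one box thus belong to at most $c$ cubes $P$, and they all lie within
$c\,\delta$ of one point. By \eqref{eq:minimal} there are at most $c$ of them.
Consequently $H_j\le c\sum_{l,t}B_j(G_{l,t})$.

\emph{Step 4: summation.}
Each point $x^-$ lies in one of at most $N$ cubes of $\cQ_j$. Once this cube
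is known, there are at most $c$ possibilities for $l$, for $t$, and for the
dyadic cube of side $\delta$ containing $\pi y$. Hence
$\sum_{l,t}N_j(G_{l,t})\le cN$. By Step 3, \eqref{eq:induct} and H\"older's
inequality,
$$
 \epsilon^nH_j\le c\,\epsilon\sum_{l,t}N_j(G_{l,t})^{1-\beta}
 \le c\,\epsilon\,(4n/\delta)^\beta N^{1-\beta}.
$$
As $\epsilon<2\delta^\alpha$, this proves \eqref{eq:long}.
\end{proof}

We call an exponent $q$ \emph{admissible} if $1/\alpha<q\le m$, or if
$\alpha=q=1$.

\begin{lemma}\label{lem:variation}
Let $G\subseteq I^n\times I^n$ satisfy \eqref{eq:graph}, and let $q$ be
admissible. For $Q\in\cQ_k$ put
$v_G(Q)=\epsilon_k^nB_k\big(G\cap(Q\times I^n)\big)$. Then
$$
  \sum_{Q\in\cQ_k}v_G(Q)^q\le c(n,\alpha,q,\rho).
$$
\end{lemma}

\begin{proof}
If $q>1/\alpha$, pick $\beta\in(1/q,\alpha)$ and arrange the numbers $v_G(Q)$
as $v_1\ge v_2\ge\cdots$. Lemma \ref{lem:count}, applied to the part of $G$
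above the first $N$ cubes, gives $Nv_N\le cN^{1-\beta}$. So
$\sum_Nv_N^q\le c\sum_NN^{-\beta q}\le c$.

If $\alpha=q=1$, we use Minty's parametrization \cite{Mint62}. Let
$\Phi(x,a)=a+(\rho+1)x$, and let $\Delta$ denote increments between two points
of $G$. Then $\langle\Delta\Phi,\Delta x\rangle\ge\|\Delta x\|^2$, whence
$\|\Delta x\|\le\|\Delta\Phi\|$ and $\|\Delta a\|\le(\rho+2)\|\Delta\Phi\|$.
Thus $G$ is a Lipschitz image of a subset of $[0,\rho+2]^n$. Since
$\delta_k=\epsilon_k$, we get $B_k(G)\le c\,\epsilon_k^{-n}$, as required.
\end{proof}

We now pass to $m$ graphs that share the variable $x$.

\begin{proposition}\label{pro:joint}
Let $\Gamma\subseteq I^n\times(I^n)^m$, let $q$ be admissible, and put
$G_i=\{(x,a_i):\ (x,a_1,\dots,a_m)\in\Gamma\}$. Assume that:
\begin{itemize}
\item[(i)] each $G_i$ satisfies \eqref{eq:graph};
\item[(ii)] for each $(x,a_1,\dots,a_m)\in\Gamma$ there is a unit vector $u$
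such that $\langle a'-a_i,u\rangle\le2\epsilon_k$ for all $i$ and all $a'$ with
$(x,a')\in G_i$.
\end{itemize}
Then $\Gamma$ meets at most $c\,\epsilon_k^{-m(n-1)-q}$ of the products
$Q\times P_1\times\dots\times P_m$ with $Q\in\cQ_k$ and $P_i\in\cP_k$, where
$c=c(n,m,\alpha,q,\rho)$.
\end{proposition}

\begin{proof}
Write $\epsilon=\epsilon_k$. Fix $Q\in\cQ_k$ and put $v=\max_iv_{G_i}(Q)$. For
$P\in\cP_k$ let
$$
  X_i(P)=\{x\in Q:\ (x,a)\in G_i\hbox{ for some }a\in P\}.
$$
For each $i$, at most $v\epsilon^{-n}$ of these sets are nonempty. Let $J(Q)$
be the number of tuples $(P_1,\dots,P_m)$ such that
$Q\times P_1\times\dots\times P_m$ meets $\Gamma$. Clearly
$\epsilon^{mn}J(Q)\le v^m$. We claim that also
\begin{equation}\label{eq:second}
  \epsilon^{mn}J(Q)\le c\,v\,\epsilon^{m-1}.
\end{equation}

In each tuple counted by $J(Q)$, select an index $i$ for which $\diam X_i(P_i)$
is smallest. There are at most $mv\epsilon^{-n}$ possible pairs $(i,P_i)$. Fix
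one and put $r=\diam X_i(P_i)$. For $j\ne i$, the cube $P=P_j$ must satisfy
\begin{equation}\label{eq:candidates}
  X_j(P)\cap X_i(P_i)\ne\varnothing,\qquad\diam X_j(P)\ge r.
\end{equation}
So \eqref{eq:second} follows if, for each $j\ne i$, at most
$c\,\epsilon^{1-n}$ cubes $P$ satisfy \eqref{eq:candidates}.

Suppose that $r=0$, say $X_i(P_i)=\{x\}$. Every such $P$ meets the set
$E=\{a:\ (x,a)\in G_j\}$. By hypothesis (ii), Lemma \ref{lem:cone} applies to
$E$ and gives the bound.

Suppose that $r>0$. Cover $X_i(P_i)$ by $c(n)$ sets of diameter at most $r/24$,
and let $Y$ be one of them. For each $P$ such that $X_j(P)$ meets $Y$ and has
diameter at least $r$, choose $y\in X_j(P)\cap Y$ and $y^+\in X_j(P)$ with
$\|y^+-y\|\ge r/3$. Choose $a,a^+\in P$ with $(y,a),(y^+,a^+)\in G_j$, and put
$$
  u(a)=\frac{y^+-y}{\|y^+-y\|}.
$$
Let $E$ be the set of the points $a$ so chosen, one for each cube. Take
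$a,a'\in E$, let $y'\in Y$ be the point chosen with $a'$, and put $w=y^+-y'$.
Then $w\ne\nullv$ and
$$
 \left\|\frac w{\|w\|}-u(a)\right\|\le\frac{2\|y-y'\|}{\|y^+-y\|}\le\frac14.
$$
Both $y^+$ and $y'$ lie in $Q$, so $\|w\|^\alpha\le\sqrt n\,\epsilon$. By
\eqref{eq:graph}, $\langle a'-a^+,w\rangle\le\rho\sqrt n\,\epsilon\|w\|$.
Together with $\|a^+-a\|\le\sqrt n\,\epsilon$, this gives
$$
 \langle a'-a,u(a)\rangle\le\tfrac14\|a'-a\|+(\rho+1)\sqrt n\,\epsilon.
$$
Lemma \ref{lem:cone} applies again, with a constant independent of $r$. This
proves \eqref{eq:second}.

Finally, $\min\{v^m,v\epsilon^{m-1}\}\le v^q\epsilon^{m-q}$ for $1\le q\le m$,
as one sees by separating the cases $v\le\epsilon$ and $v>\epsilon$. By Lemma
\ref{lem:variation},
\[
 \epsilon^{mn}\sum_QJ(Q)\le c\,\epsilon^{m-q}\sum_{i=1}^m\sum_Qv_{G_i}(Q)^q
 \le c\,\epsilon^{m-q}.\qedhere
\]
\end{proof}

\section{Typical local geometry of $\Equi(A)$}\label{Sect:4}

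\begin{theorem}[Nearly degenerate equilibria]\label{thm:cover}
Let $R\ge1$ and let $q$ be admissible. Assume that:
\begin{itemize}
\item[(i)] $K\subseteq R\Uball$;
\item[(ii)] $f$ is $(\alpha,\rho)$-hypomonotone on $K$.
\end{itemize}
For $\epsilon\in(0,1]$, let $\Sigma_\epsilon$ be the set of pairs $(x,A)$ such
that $\|A\|\le R$, $x\in\Equi(A)$ and
\begin{equation}\label{eq:flat}
  \|f_A(x,z)\|\le\epsilon\|z-x\|\quad\hbox{for some }z\in K\setminus\{x\}.
\end{equation}
Then $\Sigma_\epsilon$ can be covered by at most $c\,\epsilon^{-m(n-1)-q}$ sets
of the form $\ball{x}{\epsilon^{1/\alpha}}\times\ball{A}{\epsilon}$. The
constant $c$ depends only on $n,m,C,\alpha,q,\rho$ and $R$.
\end{theorem}

\begin{proof}
Since $C$ is closed and pointed, its dual cone has nonempty interior. So there
are linearly independent unit vectors $\xi_1,\dots,\xi_m\in\R^m$ with
$\langle\xi_i,\cdot\rangle\ge0$ on $C$. Setting $a_i=A^\top\xi_i$ defines a
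linear isomorphism $A\mapsto(a_1,\dots,a_m)$. We write $a_i'=(A')^\top\xi_i$.

If $x\in\Equi(A)$ and $x'\in\Equi(A')$, then
$$
 \langle a_i,x'-x\rangle\le\langle\xi_i,f(x,x')\rangle,\qquad
 \langle a_i',x-x'\rangle\le\langle\xi_i,f(x',x)\rangle.
$$
Adding these inequalities and using \eqref{eq:hypo}, we obtain
\begin{equation}\label{eq:one}
  \langle a_i-a_i',x-x'\rangle\ge-\rho\|x-x'\|^{1+\alpha}.
\end{equation}
Next, let $(x,A)\in\Sigma_\epsilon$, take $z$ as in \eqref{eq:flat}, and put
$u=(z-x)/\|z-x\|$. For every $A'$ with $x\in\Equi(A')$,
\begin{equation}\label{eq:two}
 \langle a_i'-a_i,u\rangle
 =\frac{\langle\xi_i,f_A(x,z)-f_{A'}(x,z)\rangle}{\|z-x\|}\le\epsilon.
\end{equation}

The mapping $w\mapsto(w+(R,\dots,R))/(3R)$ sends $R\Uball$ into $I^n$. Apply it
to $x$ and to each $a_i$, and let $\Gamma$ be the resulting image of
$\Sigma_\epsilon$. Inequalities \eqref{eq:one} and \eqref{eq:two} persist,
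since their constants become $\rho(3R)^{\alpha-1}\le\rho$ and
$\epsilon/(3R)\le\epsilon$. The sequence $(\epsilon_k)$ takes all the values
$1,\frac12,\frac14,\dots$, so we can choose $k$ with
$\epsilon_k\le\epsilon<2\epsilon_k$. Then $\Gamma$ satisfies the hypotheses of
Proposition \ref{pro:joint}. Moreover $\delta_k\le\epsilon^{1/\alpha}$, so in
the original variables each product $Q\times P_1\times\dots\times P_m$ is
covered by $c$ sets of the required form.
\end{proof}

The main result follows by letting $\epsilon$ tend to zero.

\begin{theorem}[Generic sharpness]\label{thm:main}
Assume that:
\begin{itemize}
\item[(i)] $f$ is $\alpha$-hypomonotone on $K$;
\item[(ii)] $\alpha>1/m$.
\end{itemize}
Let $\Exc$ be the set of tilts $A$ such that $\Equi(A)$ contains a point that
is not sharp. Then
\begin{equation}\label{eq:dimension}
  \dimH\Exc\le mn-m+\frac1\alpha,
\end{equation}
and $\Exc$ is Lebesgue null and meagre. For every $A\notin\Exc$ and every
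$\bar x\in\Equi(A)$, a local error bound holds at $\bar x$ and
$\Tang{\bar x}{\Equi(A)}=\{\nullv\}$. If, in addition, $f$ is
$B$-differentiable at $\bar x$, uniformly on $K$, then
$$
  \mathcal I_A(\bar x)=\Tang{\bar x}{\Equi(A)}=\mathcal O_A(\bar x)=\{\nullv\}.
$$
\end{theorem}

\begin{proof}
For an integer $R\ge1$, let $\Sigma^R_\epsilon$ be the set defined in Theorem
\ref{thm:cover} for the constraint set $K\cap R\Uball$. Let $\Exc_R$ consist of
the tilts that lie in the projection of $\Sigma^R_\epsilon$ for every
$\epsilon\in(0,1]$. By that theorem, the closure of $\Exc_R$ has dimension at
most $m(n-1)+q$ for every $q\in(1/\alpha,m]$. Its dimension is therefore at
most $m(n-1)+1/\alpha<mn$. In particular, $\Exc_R$ is null and nowhere dense.

Suppose that $\bar x\in\Equi(A)$ is not sharp, $\|\bar x\|<R$ and $\|A\|\le R$.
Then $\bar x$ also solves the problem on $K\cap R\Uball$. For each $\epsilon$,
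inequality \eqref{eq:flat} holds with $x=\bar x$ at points $z$ arbitrarily
close to $\bar x$. So
\begin{equation}\label{eq:local}
  (\bar x,A)\in\Sigma^R_\epsilon,\quad\forall\epsilon\in(0,1].
\end{equation}
It follows that $\Exc\subseteq\bigcup_R\Exc_R$, which proves the assertions
about the size of $\Exc$. The others follow from Proposition \ref{pro:sharp}.
\end{proof}

Neither convexity of $K$ nor continuity of $f$ is required in Theorem
\ref{thm:main}. The constant in the error bound can also be controlled.

\begin{corollary}\label{cor:tail}
Under the hypotheses of Theorem \ref{thm:cover}, let $\epsilon\in(0,1]$. For
all $A$ with $\|A\|\le R$, outside a set of Lebesgue measure at most
$c\,\epsilon^{m-q}$, one has
$$
  \|x-\bar x\|\le\frac2{\mu\epsilon}\,\nu_A(x)
$$
whenever $\bar x\in\Equi(A)$, $x\in K$ and
$\rho\|x-\bar x\|^\alpha\le\mu\epsilon/2$.
\end{corollary}

\begin{proof}
The projection of $\Sigma_\epsilon$ onto the space of tilts is contained in a
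set of measure at most $c\,\epsilon^{-m(n-1)-q}\epsilon^{mn}$. Outside this set
we have $\|f_A(\bar x,x)\|\ge\epsilon\|x-\bar x\|$, and Lemma \ref{lem:reflect}
gives the inequality.
\end{proof}

To show that Theorem \ref{thm:main} is optimal, we turn H\"older curves into
equilibrium problems, in the spirit of Whitney's example \cite{Whit35} on
critical values. These problems satisfy the customary hypotheses of the Ky Fan
inequality. In particular, $f(x,\cdot)$ is \emph{$C$-convex}, meaning that
$\langle\xi,f(x,\cdot)\rangle$ is convex whenever $\langle\xi,\cdot\rangle\ge0$
on $C$.

In the next lemma and in the examples of this section we assume that
$\inte C\ne\varnothing$, fix $e$ with $e+\Uball\subseteq C$, and take
$K=[-1,2]\times[0,1]^{n-1}$. For $Y\subseteq\R^m$, let $\mathcal A(Y)$ be the
set of matrices with columns $y,-w_2,\dots,-w_n$, where $y\in Y$ and
$w_j\in C$. By the product inequality for Hausdorff dimension
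\cite[Chapter 7]{Falc03}, for nonempty compact $Y$,
\begin{equation}\label{eq:product}
  \dimH\mathcal A(Y)\ge\dimH Y+m(n-1).
\end{equation}

\begin{lemma}\label{lem:curve}
Let $\gamma:\R\to\R^m$ be $\alpha$-H\"older and not constant on $[0,1]$. There
is a bifunction $f$ of class $C^{1,\alpha}$, vanishing on the diagonal and
$C$-convex in $z$, with the following properties. For every
$y\in\gamma([0,1])$ and every $A\in\mathcal A(\{y\})$:
\begin{itemize}
\item[(i)] $(t,\nullv)\in\Equi(A)$ whenever $t\in[0,1]$ and $\gamma(t)=y$;
\item[(ii)] the local error bound fails at some point of $\Equi(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ be a H\"older constant of $\gamma$, and let $\eta$ be a smooth
probability density supported in $[-1,1]$. Put
$g(s,h)=h\int\gamma(s+h\tau)\eta(\tau)\,d\tau$. Then
\begin{gather*}
 \partial_sg=-\int\gamma(s+h\tau)\eta'(\tau)\,d\tau,\qquad
 \partial_hg=-\int\gamma(s+h\tau)\,\tau\eta'(\tau)\,d\tau,\\
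 \partial_h^2g=\frac1h\int[\gamma(s+h\tau)-\gamma(s)]\,
      (\tau^2\eta'(\tau))'\,d\tau\qquad(h\ne0).
\end{gather*}
For smooth $\gamma$ these formulae follow by integration by parts, and in
general by uniform approximation. Thus $g$ is of class $C^{1,\alpha}$ and
$\|\partial_h^2g\|\le c_0|h|^{\alpha-1}$ for some $c_0$. Choose $L\ge H+1$ with
$L\alpha(1+\alpha)\ge c_0$, and define
$$
  f(x,z)=g(x_1,h)+L|h|^{1+\alpha}e,\qquad h=z_1-x_1.
$$
This bifunction is of class $C^{1,\alpha}$ and vanishes on the diagonal. Its
second derivative in $h$ lies in $C$ for $h\ne0$, so it is $C$-convex in $z$.

Let $y$ and $A$ be as stated, and put $Z=\gamma^{-1}(y)$. We have
$\|g(s,h)-h\gamma(s)\|\le H|h|^{1+\alpha}$. Hence, for $x=(s,\nullv)\in K$ and
$z\in K$,
$$
 f_A(x,z)=f(x,z)-hy+\sum_{j\ge2}z_jw_j\in h(\gamma(s)-y)+|h|^{1+\alpha}e+C.
$$
As $e+\Uball\subseteq C$, the distance of this vector from $C$ is at most
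$$
 \max\{0,\ |h|\,\|\gamma(s)-y\|-|h|^{1+\alpha}\}\le\|\gamma(s)-y\|^{1+1/\alpha}.
$$
Therefore
\begin{equation}\label{eq:superlinear}
  \nu_A((s,\nullv))\le H^{1+1/\alpha}\,\dist{s}{Z}^{1+\alpha},
\end{equation}
which proves (i).

Conversely, let $x\in\Equi(A)$ with $-1<x_1<2$. Take $z=x+(h,\nullv)$, divide
$f_A(x,z)$ by $|h|$, and let $h\to0$ from either side. This gives
$\gamma(x_1)-y\in C\cap(-C)$, so $x_1\in Z$. Consequently
$$
 \dist{(s,\nullv)}{\Equi(A)}\ge\min\{1,\dist{s}{Z}\},\quad\forall s\in[0,1].
$$
Now $Z\cap[0,1]$ is a nonempty, closed, proper subset of $[0,1]$. So one of its
points $t$ is a limit of points of $[0,1]\setminus Z$. By
\eqref{eq:superlinear}, the bound \eqref{eq:EB} fails at $(t,\nullv)$.
\end{proof}

\begin{example}[Estimate \eqref{eq:dimension} is attained]\label{ex:attained}
Let $1/m<\alpha\le1$ and $\theta=2^{-m\alpha}$, so that $\theta<1/2$. Fix a
bijection $d:\{0,1\}^m\to\{0,\dots,2^m-1\}$. For a sequence
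$\omega=(\omega_k)_{k\ge1}$ in $\{0,1\}^m$, put
$$
 t(\omega)=\sum_{k\ge1}\frac{d(\omega_k)}{k\,2^{mk}}\in[0,1],\qquad
 y(\omega)=\sum_{k\ \text{not a square}}\frac{\theta^k}{k^2}\,\omega_k\in\R^m.
$$
If $\omega$ and $\omega'$ first differ at the index $k$, then
$$
 |t(\omega)-t(\omega')|\ge2^{-mk}\Big(\frac1k-\frac1{k+1}\Big)
 \ge\frac{2^{-mk}}{2k^2},\qquad
 \|y(\omega)-y(\omega')\|\le\frac{2\sqrt m\,\theta^k}{k^2}.
$$
So $t(\omega)\mapsto y(\omega)$ is well defined and $\alpha$-H\"older, with
constant $4\sqrt m$. Extend it coordinatewise to an $\alpha$-H\"older mapping
$\gamma$ on $\R$ (see \cite{McSh34}), and let $f$ be given by Lemma
\ref{lem:curve}. By Example \ref{ex:hypo}(iii), Theorem \ref{thm:main} applies
to $f$.

Let $Y$ be the compact set of all points $y(\omega)$. If $k$ is the first
nonsquare index at which $\omega$ and $\omega'$ differ, then
$$
 \|y(\omega)-y(\omega')\|\ge r_k:=\frac{1-2\theta}{1-\theta}\,\frac{\theta^k}{k^2}.
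$$
Equip $Y$ with the image of the uniform product measure. A set of diameter less
than $r_k$ has mass at most $2^{-m(k-\sqrt k)}=\theta^{(k-\sqrt k)/\alpha}$.
For each $s\in(0,1/\alpha)$ this is $O(r_{k+1}^s)$. The mass distribution
principle \cite[Chapter 4]{Falc03} gives $\dimH Y\ge1/\alpha$.

Let $A\in\mathcal A(Y)$ have first column $y(\omega)$. Changing $\omega$ at one
large square index moves $t(\omega)$ by a small nonzero amount and leaves
$y(\omega)$ unchanged. By Lemma \ref{lem:curve}(i), the point
$(t(\omega),\nullv)$ is not isolated in $\Equi(A)$, so the contingent cone
there is nontrivial. By Lemma \ref{lem:curve}(ii), the error bound fails at
some point of $\Equi(A)$. In view of \eqref{eq:dimension} and
\eqref{eq:product}, each of the two degeneracies occurs on a set of tilts of
dimension exactly $mn-m+1/\alpha$.
\end{example}

\begin{example}[The threshold $1/m$ is exact]
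There is a $(1/m)$-H\"older mapping $\gamma$ of $[0,1]$ onto $[0,1]^m$ (see
\cite{Miln80}). Extend it to $\R$ by its values at the endpoints. Lemma
\ref{lem:curve} gives a bifunction of class $C^{1,1/m}$, which is
$\alpha$-hypomonotone on $K$ for every $\alpha\le1/m$. The error bound fails at
some solution for every tilt in $\mathcal A([0,1]^m)$, and this set has
nonempty interior.
\end{example}

\begin{example}[More regularity does not help]
Let $f(x,z)=(z_1^2-x_1^2)e$, which is polynomial and $C$-monotone. Take
$t\in[0,1]$ and $A\in\mathcal A(\{2te\})$. Then
$$
  f_A(x,z)=[(z_1-t)^2-(x_1-t)^2]e+\sum_{j\ge2}(z_j-x_j)w_j.
$$
Every solution has $x_1=t$, whereas $\nu_A((s,\nullv))\le(s-t)^2\|e\|$. So the
error bound fails at $(t,\nullv)$, for a set of tilts of dimension $mn-m+1$.
\end{example}

The approximations of \cite{Uder23} are most informative when the contingent
cone is nontrivial \emph{and} the error bound holds. For this situation the
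dependence on $\alpha$ disappears.

\begin{theorem}[Nontrivial cones under an error bound]\label{thm:regular}
Under the hypotheses of Theorem \ref{thm:main}, let $K$ be convex. Let
$\mathscr F$ be the set of tilts $A$ for which some $\bar x\in\Equi(A)$ has the
following properties:
\begin{itemize}
\item[(i)] $f$ is strictly $B$-differentiable at $\bar x$, uniformly on $K$;
\item[(ii)] a local error bound holds at $\bar x$;
\item[(iii)] $\Tang{\bar x}{\Equi(A)}\ne\{\nullv\}$.
\end{itemize}
Then $\dimH\mathscr F\le mn-m$.
\end{theorem}

\begin{proof}
We first show, by the usual iteration of approximate midpoints, that $\Equi(A)$
contains a nonconstant path when $A\in\mathscr F$. Choose $\kappa$ and $r$ so
that \eqref{eq:EB} holds, and so that \eqref{eq:strict} holds on
$\ball{\bar x}{r}$ with $\epsilon=1/(4\kappa)$. Each $f(\cdot,z)$ is then
continuous on this ball, so $S=\Equi(A)\cap\ball{\bar x}{r}$ is closed.

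Let $x,x'\in S$ and $w=(x+x')/2\in K$. Apply \eqref{eq:strict} to the pairs
$(x,w)$ and $(w,x')$, which have the same difference. Subtracting, we get
$$
 \|f_A(x,z)+f_A(x',z)-2f_A(w,z)\|\le\frac{\|x-x'\|}{4\kappa},\quad\forall z\in K.
$$
Since $C$ is convex, $\nu_A(w)\le\|x-x'\|/(8\kappa)$. By \eqref{eq:EB}, there
is $w'\in\Equi(A)$ with $\|w'-w\|\le\frac14\|x-x'\|$. This point is within
$\frac34\|x-x'\|$ of both $x$ and $x'$.

By (iii), there is $\hat x\in\Equi(A)$ with $0<d=\|\hat x-\bar x\|<r/4$. Start
with the pair $\bar x,\hat x$, and repeatedly insert such a point $w'$ between
every two consecutive points. After $j$ rounds, consecutive points are at most
$(3/4)^jd$ apart. All points stay within $\sum_{j\ge0}(3/4)^jd<r$ of $\bar x$,
so they lie in $S$ and the process can continue. Let $p_j:[0,1]\to\R^n$ be the
piecewise affine path passing through these points at the times $i2^{-j}$. Then
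$\sup\|p_{j+1}-p_j\|\le\frac14(3/4)^jd$. The uniform limit is a path from
$\bar x$ to $\hat x$, and it lies in $S$ because $S$ is closed.

Therefore $\mathscr F\subseteq\bigcup_{R\in\N}\mathscr F_R$, where
$\mathscr F_R$ is the set of tilts $A$ with $\|A\|\le R$ such that
$\Equi(A)\cap\inte(R\Uball)$ contains a connected set $S_A$ of diameter greater
than $1/R$. No point of $S_A$ is isolated in $\Equi(A)$, so none is sharp. By
\eqref{eq:local}, $S_A\times\{A\}\subseteq\Sigma^R_\epsilon$ for all
$\epsilon\in(0,1]$.

Let $q\in(1/\alpha,m]$, and let $A_1,\dots,A_J\in\mathscr F_R$ be more than
$2\epsilon$ apart. Each set in the cover given by Theorem \ref{thm:cover} meets
at most one of the sets $S_{A_i}\times\{A_i\}$. The projection of $S_{A_i}$
onto a suitable line contains an interval of length $1/R$. So at least
$\epsilon^{-1/\alpha}/(2R)$ balls of radius $\epsilon^{1/\alpha}$ are needed to
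cover $S_{A_i}$. Hence
$$
  J\le c\,\epsilon^{-m(n-1)-q+1/\alpha}.
$$
For a maximal such family, the balls $\ball{A_i}{2\epsilon}$ cover
$\mathscr F_R$. Letting $q\downarrow1/\alpha$, we obtain
$\dimH\mathscr F_R\le m(n-1)$.
\end{proof}

\begin{example}[Codimension $m$ is attained]
Let $f\equiv\nullv$ and $A\in\mathcal A(\{\nullv\})$, with all $w_j\in\inte C$.
Then $\Equi(A)=[-1,2]\times\{\nullv\}$. The convex hull of the $w_j$ is compact
and does not contain $\nullv$. So, for $x\in K$,
$$
 \nu_A(x)\ge\dist{f_A(x,\nullv)}{C}\ge\mu\Big\|\sum_{j\ge2}x_jw_j\Big\|
 \ge c\,\dist{x}{\Equi(A)}.
$$
All these tilts lie in $\mathscr F$, and they form a set of dimension $mn-m$.
\end{example}

\begin{remark}
No condition on the diagonal of $f$ is imposed in \cite{Uder23}, and without
one, nontrivial cones can be stable. For instance, let $f(x,z)=(1-\|x\|^2)e$
and $K=\Uball$. Then $\nullv$ is an interior point of $\Equi(A)$ for all small
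$A$. This bifunction violates \eqref{eq:hypo} at $x=z=\nullv$.
\end{remark}

\section{Applications to constrained optimization}\label{Sect:5}

Given $\vartheta:\R^n\to\R$, consider the tilted version of the program studied
in \cite[Section 4]{Uder23}:
$$
  \min\vartheta(x)\quad\hbox{subject to}\quad x\in\Equi(A).\leqno(\MPVEC_A)
$$
For a scalar equilibrium constraint, such as the one in the Introduction, the
feasible points can move continuously with $A$. In the vector case they
typically do not move at all.

\begin{theorem}[Rigidity of the feasible region]\label{thm:rigid}
Under the hypotheses of Theorem \ref{thm:main}, there is a countable set
$V\subseteq K$ such that $\Equi(A)\subseteq V$ for all $A\notin\Exc$. For these
tilts, every feasible point is a strict local solution to $(\MPVEC_A)$,
whatever $\vartheta$ is. Assume in addition that:
\begin{itemize}
\item[(i)] $K$ is compact;
\item[(ii)] $f(\cdot,z)$ is continuous on $K$ for each $z\in K$.
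\end{itemize}
Then there is an open set of tilts, with Lebesgue null complement, on which
$\Equi(\cdot)$ is finite-valued and locally constant. On this set, the optimal
value and the solution set of $(\MPVEC_A)$ are locally constant for every
$\vartheta$.
\end{theorem}

\begin{proof}
Let $V$ be the set of points that are sharp equilibria for at least one tilt.
For each $\bar x\in V$, choose such a tilt $A$, and choose $r$ as in
Proposition \ref{pro:sharp}(i). From a fixed countable base of
$\R^n\times\R^{m\times n}$, choose a set $U$ with
$(\bar x,A)\in U\subseteq\ball{\bar x}{r}\times\ball{A}{r}$. By the same
proposition, different points of $V$ receive different sets $U$. So $V$ is
countable. If $A\notin\Exc$, all points of $\Equi(A)$ are sharp. They therefore
belong to $V$ and are isolated in $\Equi(A)$, which proves the first two
assertions.

For each $x\in K$, the set $D(x)=\{A:\ x\in\Equi(A)\}$ is convex, so its
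boundary is null. Hence $\Exc'=\Exc\cup\bigcup_{x\in V}\bd D(x)$ is null. Under
(i) and (ii), the mapping $\Equi(\cdot)$ has closed graph and takes values in a
compact set. It is thus upper semicontinuous and has compact values.

Fix $A\notin\Exc'$. The set $\Equi(A)$ is compact and discrete, hence finite.
Upper semicontinuity and Proposition \ref{pro:sharp}(i) give
$\Equi(A')\subseteq\Equi(A)$ for $A'$ near $A$. The reverse inclusion also
holds near $A$, because $A\in\inte D(\bar x)$ for each of the finitely many
$\bar x\in\Equi(A)$. So the open set of tilts near which $\Equi(\cdot)$ is
finite and constant contains the complement of $\Exc'$.
\end{proof}

\begin{remark}
(i) Suppose that each $f(x,\cdot)$ is differentiable at $x$. Then
$\Tang{\bar x}{K}$ contains no line when $\bar x$ lies in the set $V$
constructed above. Indeed, let $\bar x\in\Equi(A)$ be sharp, and let $M$ be the
derivative of $f_A(\bar x,\cdot)$ at $\bar x$. For $v\in\Tang{\bar x}{K}$ we
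have $Mv\in C$ and $\|Mv\|\ge\sigma\|v\|$. If also $-v\in\Tang{\bar x}{K}$,
then pointedness of $C$ forces $v=\nullv$. In particular, if $K$ is a smooth
convex body, then $V$ is empty, and \eqref{eq:dimension} bounds the dimension
of the set of all tilts for which $(\MPVEC_A)$ is feasible.

(ii) At a corner of $K$, feasibility does occur on an open set of tilts. Let
$e+\Uball\subseteq C$ and $\bar x\in K$. Suppose that, for some $p\in\R^n$ and
$\ell\ge0$,
$$
 \langle p,z-\bar x\rangle\ge\|z-\bar x\|,\qquad
 \|f(\bar x,z)\|\le\ell\|z-\bar x\|,\qquad\forall z\in K.
$$
Then $\bar x\in\Equi(A)$ whenever $\|A+(\ell+1)ep^\top\|\le1$. This applies at
every vertex of a polytope $K$ if $f$ is Lipschitz and vanishes on the diagonal.
\end{remark}

\end{document}
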